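\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ec}{\varepsilon_{\mathrm c}}
\newcommand{\ed}{\varepsilon_{\mathrm{dual}}}
\newcommand{\pmn}[1]{\|#1\|_{\pm}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Analysis of Robust Fitted Q-Iteration using a Single Seminorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
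Offline robust reinforcement learning (RL) asks for a policy that works well on every model near a nominal one, given only a fixed sample of nominal transitions. For total variation uncertainty and general function classes, Panaganti, Xu, Kalathil and Ghavamzadeh (2022) proposed Robust Fitted Q-Iteration (RFQI) and bounded its suboptimality. We give a short, elementary proof of that bound. It uses two Chernoff estimates and a seminorm in which the robust Bellman operator contracts. It also improves the constants and removes the factor $1/\rho$, where $\rho$ is the uncertainty radius. Two hypotheses of the original theorem are printed in a weaker form than the one its proof uses. We prove the theorem under the forms that are used, and we show by counterexamples that it is false if either is replaced by its printed form.
\end{abstract}

\section{Introduction}

A policy learned from logged data may be deployed on a system whose dynamics differ from those that produced the log. Robust Markov decision processes \citep{iyengar,nilim} model this by scoring each policy on the least favorable member of a set of models. The RFQI algorithm of \citet{pxkg} learns such a policy offline. It alternates between fitting a dual variable from a class $\cG$ and fitting a value function from a class $\cF$. Their Theorem~1 asserts that, after $K$ iterations on $N$ samples, with probability at least $1-2\delta$,
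\begin{equation}\label{eq:original}
J^{\pi^*}-J^{\pi_K}\le \frac{\gamma^K}{(1-\gamma)^2}+\frac{\sqrt C(\sqrt{6\ec}+\gamma\ed)}{(1-\gamma)^2}+\frac{16}{\rho(1-\gamma)^3}\sqrt{\frac{18C\log(2|\cF||\cG|/\delta)}{N}}.
\end{equation}
Here $J$ is the robust return, $C$ measures data coverage, and $\ec,\ed$ are approximation errors. This paper gives a simpler proof of \eqref{eq:original} for the same algorithm. We first review the work on which it builds.

\textbf{Offline RL:} Analyses of fitted iteration bound the error of one update and then propagate it, and we keep this division. \citet{munos} propagates upper and lower bounds separately through products of transition kernels, a method still in use \citep{haussmann}. \citet{chenjiang} use a recursion over admissible distributions, together with Bernstein's inequality. The passage from a value error to the loss of the greedy policy goes back to \citet{singhyee}, and a signed version for Bellman residuals is given by \citet{xiejiang}. Our propagation lemma combines these ideas.

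\textbf{Robust RL:} The closest work is \citet{pxkg}, to whom the algorithm, the fail-state device and the split into dual and regression errors are due. Their method has been extended to regularized $\varphi$-divergences \citep{pwm} and to online learning \citep{ghosh}; we know of no later proof of \eqref{eq:original} by a simpler route. The clipped form of total variation duality used below is known; see \citet{iyengar}, \citet{shi} and, with a fail state, \citet{liuxu}. We include its short proof.

\textbf{Simplifying the Analysis: Our Contributions:} The original proof calls on strong duality for $f$-divergences, an interchange theorem from variational analysis, Rademacher complexity bounds, and Bernstein's inequality followed by two quadratic inequalities. It then unrolls two recursions along explicitly constructed distributions. We replace these as follows.\\
$(i)$ Duality: the worst model is exhibited by moving mass to the fail state.\\
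$(ii)$ Estimation: both steps of RFQI are written in terms of one target, whose range does not depend on $\rho$. Each step then needs one Chernoff estimate.\\
$(iii)$ Propagation: we measure the positive and negative parts of an error separately and add the results. This seminorm is bounded by $\sqrt C\|\cdot\|_{1,\mu}$, is contracted by the Bellman operator, and controls the greedy loss without the usual factor $2$. That saving is needed for \eqref{eq:original}: the original argument incurs the factor $2$, although the stated bound omits it.

We also correct the wording of two hypotheses. Section~\ref{sec:offline} states the corrections, and Proposition~\ref{prop:counter} shows that both are needed.

\textbf{Notations:} We write $H=1/(1-\gamma)$, $x_+=\max\{x,0\}$ and $\|u\|_{p,\mu}=(\E_\mu|u|^p)^{1/p}$. For $u:\cS\times\cA\to\mathbb R$, let $(Mu)(s)=\max_a u(s,a)$. A function $v$ of the state is also regarded as a function of $(s,a)$, so that $Mv=v$. Inequalities between functions are pointwise.

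\section{Preliminaries}

Let $\cS$ and $\cA$ be finite sets of states and actions. Fix a reward $r:\cS\times\cA\to[0,1]$, a discount $\gamma\in(0,1)$, an initial distribution $d_0$ and a nominal model $P^o$. Write $(P^ov)(s,a)=\E_{s'\sim P^o_{s,a}}v(s')$.

\textbf{Robust Markov Decision Process (RMDP):} For a total variation radius $\rho\in(0,1]$, let
\[
\cP_{s,a}=\{p\in\Delta(\cS):\tfrac12\|p-P^o_{s,a}\|_1\le\rho\},\qquad \cP=\textstyle\prod_{s,a}\cP_{s,a}.
\]
The robust value $V^\pi(s)\in[0,H]$ is the infimum over $P\in\cP$ of the expected discounted reward of $\pi$ from $s$. Put $J^\pi=\E_{d_0}V^\pi$ and $V^*=\sup_\pi V^\pi$. We take the robust Bellman equations from \citet{iyengar}. Some deterministic stationary policy $\pi^*$ attains $V^*$. For every deterministic stationary $\pi$,
\begin{equation}\label{eq:bellman}
V^\pi(s)=Q^\pi(s,\pi(s)),\quad\text{where}\quad Q^\pi(s,a)=r(s,a)+\gamma\min_{p\in\cP_{s,a}}\E_pV^\pi.
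\end{equation}
Moreover, $V^*=MQ^*$ for $Q^*=Q^{\pi^*}$.

\section{Offline Robust Reinforcement Learning}\label{sec:offline}

The data are $N$ independent transitions $(s,a,s')$, with $(s,a)\sim\mu$ and $s'\sim P^o_{s,a}$, and their rewards. We write $\E$ for the expectation over one such transition and $\widehat\E$ for the sample average. The learner has two finite classes of functions on $\cS\times\cA$. The class $\cF$ contains $0$ and takes values in $[0,H]$. The class $\cG$ takes values in $[0,2H/\rho]$. Define the \emph{target} and its conditional mean by
\begin{align*}
y_{f,g}(s,a,s')&=r(s,a)+\gamma\big(\min\{g(s,a),(Mf)(s')\}-\rho\, g(s,a)\big),\\
(T_gf)(s,a)&=\E_{s'\sim P^o_{s,a}}\,y_{f,g}(s,a,s').
\end{align*}
These are the target and the operator of \citet{pxkg}, because $(1-\rho)g-(g-v)_+=\min\{g,v\}-\rho g$. Since $\rho g\le 2H$ and $1+\gamma H=H$, functions with the above ranges satisfy
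\begin{equation}\label{eq:range}
-2H\le y_{f,g}\le H.
\end{equation}

A distribution on $\cS\times\cA$ is \emph{admissible} if it is the law of $(s_t,a_t)$ in the nominal model, started from $d_0$, for some $t\ge0$ and some possibly nonstationary policy.

\begin{assumption}[Concentratability]\label{a:cover}
Every admissible $\nu$ satisfies $\nu\le\sqrt C\,\mu$.
\end{assumption}

\begin{assumption}[Approximate completeness]\label{a:complete}
For all $f\in\cF$ and $g\in\cG$, $\min_{h\in\cF}\|h-T_gf\|_{2,\mu}^2\le\ec$.
\end{assumption}

These are the conditions that the proof in \citet{pxkg} invokes, but their \emph{printed forms} differ.
\begin{itemize}
\item Assumption~\ref{a:cover} is printed only for the discounted occupancies $d_\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}_\pi(s_t,a_t)$. The proof of their Theorem~1 applies it to fixed-time laws of nonstationary policies. The fixed-time version is also the one in \citet{chenjiang}, from whom they take the assumption.
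\item Assumption~\ref{a:complete} is printed with the robust Bellman operator $T$ in place of $T_g$. The proof of their Lemma~7 applies it to $T_g$, and the sequel \citep[Assumption~2]{pwm} states it for $T_g$.
\end{itemize}

\section{Robust Fitted Q-Iteration: Algorithm and Main Results}

\subsection{Dual Form of the Robust Bellman Operator}

\begin{assumption}[Fail-state]\label{a:fail}
There is a state $s_f$ with $r(s_f,a)=0$ and $P^o_{s_f,a}(s_f)=1$ for every $a$.
\end{assumption}

Thus $V^\pi(s_f)=0$ for every $\pi$. One may also require, as the original does, that every model in $\cP$ keep $s_f$ absorbing; this changes nothing below. As in \citet{pxkg}, we work with the robust Bellman operator in its dual form,
\begin{equation}\label{eq:T}
(Tf)(s,a)=\max_{0\le\eta\le 2H/\rho}(T_\eta f)(s,a),
\end{equation}
where $T_\eta$ is $T_g$ for the constant function $g=\eta$.

\begin{proposition}\label{prop:dual}
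If $v:\cS\to[0,H]$ and $v(s_f)=0$, then $(Tv)(s,a)=r(s,a)+\gamma\min_{p\in\cP_{s,a}}\E_pv$. In particular, under Assumption~\ref{a:fail}, $Q^\pi=TV^\pi$ and $Q^*=TV^*=TQ^*$.
\end{proposition}

\subsection{The Dual Optimization}

The dual loss of \citet{pxkg} is $L_{\mathrm{dual}}(g;f)=\E[(g(s,a)-(Mf)(s'))_+-(1-\rho)g(s,a)]$.

\begin{assumption}[Approximate dual realizability]\label{a:dual}
For every $f\in\cF$, the minimum of $L_{\mathrm{dual}}(\cdot\,;f)$ over $\cG$ exceeds its infimum over all $g:\cS\times\cA\to[0,2H/\rho]$ by at most $\ed$.
\end{assumption}

We have $\gamma L_{\mathrm{dual}}(g;f)=\E_\mu[r-T_gf]$. By \eqref{eq:T}, $T_gf\le Tf$, with equality when $g(s,a)$ is a maximizer at each pair. So Assumption~\ref{a:dual} says exactly that
\begin{equation}\label{eq:dualreal}
\min_{g\in\cG}\E_\mu[Tf-T_gf]\le\gamma\ed\qquad\text{for all }f\in\cF.
\end{equation}

\subsection{Robust Fitted Q-Iteration}

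In the same way, minimizing the empirical dual loss means maximizing the average target. The algorithm therefore takes the following form, with ties broken arbitrarily.

\begin{algorithm}[H]
\caption{RFQI \citep{pxkg}}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $Q_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE \textbf{Dual step:} $g_k\in\argmax_{g\in\cG}\widehat\E\,y_{Q_k,g}$.
\STATE \textbf{Regression step:} $Q_{k+1}\in\argmin_{h\in\cF}\widehat\E\,(h-y_{Q_k,g_k})^2$.
\ENDFOR
\STATE \textbf{Output:} $\pi_K(s)\in\argmax_aQ_K(s,a)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:cover}--\ref{a:dual}, for every $\delta\in(0,1)$, with probability at least $1-2\delta$,
\[
J^{\pi^*}-J^{\pi_K}\le\frac{\gamma^K}{(1-\gamma)^2}+\frac{\sqrt C(\sqrt{3\ec}+\gamma\ed)}{(1-\gamma)^2}+\frac{29}{(1-\gamma)^3}\sqrt{\frac{C\log(2|\cF||\cG|/\delta)}{N}}.
\]
In particular \eqref{eq:original} holds, since $29<16\sqrt{18}/\rho$.
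\end{theorem}

\begin{remark}
For given $|\cF|$ and $|\cG|$, the sample size needed to make the last term small no longer carries a factor $\rho^{-2}$.
\end{remark}

\begin{remark}
The bound \eqref{eq:original} is false under the printed form of either Assumption~\ref{a:cover} or Assumption~\ref{a:complete}. Appendix~\ref{app:printed} proves this, and shows that our argument still gives a weaker bound under both printed forms. The proof of Theorem~\ref{thm:main} does not use that appendix.
\end{remark}

\subsection{Proof Sketch}

The full proof is in Appendices~\ref{app:dual} and~\ref{app:main}. Apart from the Bellman equations, its only outside result is Hoeffding's inequality.

\textit{Step 1:} We bound the residual $\|Q_{k+1}-TQ_k\|_{1,\mu}$. The dual error $TQ_k-T_{g_k}Q_k$ is nonnegative, so its norm is a difference of means. For the regression error, we bound the probability that a bad function fits the sample as well as the best one.

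\textit{Step 2:} Let $\sigma(u)$ be the supremum of $\E_\nu u_+$ over admissible $\nu$, and let $\pmn u=\sigma(u)+\sigma(-u)$. The textbook sup-norm analysis of approximate value iteration goes through in this seminorm. It turns a residual bound $\beta$ into a policy loss of at most $H^2(\gamma^K+\sqrt C\beta)$.

\section{Conclusion}

The RFQI guarantee follows from the bounded range of one target and the contraction of one seminorm. The argument relies on total variation and the fail state, which make the Bellman operator one-sidedly Lipschitz with respect to the nominal model. We have not addressed other divergences or the optimal dependence on the horizon.

\appendix
\section*{Appendix}

\section{Useful Technical Results}

We use two standard Chernoff estimates for a function $Z$ of one transition. If $Z$ takes values in an interval of length $b$, then by \citet{hoeffding},
\begin{equation}\label{eq:hoeffding}
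\Pr\big(|\widehat\E Z-\E Z|>t\big)\le2\exp(-2Nt^2/b^2)\qquad(t>0).
\end{equation}
If $|Z|\le1$, then $e^{-Z}\le1-Z+Z^2$, so Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr\big(\widehat\E Z\le0\big)\le(\E e^{-Z})^N\le\exp\big(-N(\E Z-\E Z^2)\big).
\end{equation}

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

\begin{proof}
Let $q=P^o_{s,a}$. For $p\in\cP_{s,a}$ and $\eta\ge0$, the function $\min\{\eta,v\}$ takes values in $[0,\eta]$, so
\[
\E_pv\ge\E_p\min\{\eta,v\}\ge\E_q\min\{\eta,v\}-\rho\eta.
\]
To attain equality, remove mass $\rho$ from $q$, going through the states in decreasing order of $v$, and place it on $s_f$. This gives some $p\in\cP_{s,a}$, which equals $q$ if $s=s_f$. Let $\eta\in[0,H]$ be the value of $v$ at the last state from which mass was removed. The first inequality is tight because $v\le\eta$ on the support of $p$. The second is tight because $\min\{\eta,v\}$ equals $\eta$ on the removed mass and $0$ at $s_f$.

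The last assertions follow from \eqref{eq:bellman}, $V^\pi(s_f)=0$ and $Tf=T(Mf)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\ell=\log(2|\cF||\cG|/\delta)$ and $\xi=H\sqrt{\ell/N}$. We begin with the error of one iteration.

\begin{lemma}[One-step error]\label{lem:step}
Under Assumption~\ref{a:dual}, with probability at least $1-2\delta$, for all $k$,
\begin{align}
\|TQ_k-T_{g_k}Q_k\|_{1,\mu}&\le\gamma\ed+5\xi,\label{eq:dualerr}\\
\|Q_{k+1}-T_{g_k}Q_k\|_{2,\mu}&\le\sqrt3\,\min_{h\in\cF}\|h-T_{g_k}Q_k\|_{2,\mu}+24\xi.\label{eq:regerr}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:range}, \eqref{eq:hoeffding} and a union bound, with probability at least $1-\delta$ we have $|\widehat\E y_{f,g}-\E_\mu T_gf|\le3\xi/\sqrt2$ for all $(f,g)\in\cF\times\cG$. Then $g_k$ maximizes $\E_\mu T_gQ_k$ over $\cG$ to within $3\sqrt2\,\xi\le5\xi$. Since $TQ_k-T_{g_k}Q_k\ge0$, \eqref{eq:dualreal} gives \eqref{eq:dualerr}.

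Next fix $f,h\in\cF$ and $g\in\cG$. Let $h^\circ$ be a member of $\cF$ nearest to $T_gf$ in $\|\cdot\|_{2,\mu}$. Put $A=\|h-T_gf\|^2_{2,\mu}$, $B=\|h^\circ-T_gf\|^2_{2,\mu}$ and
\[
Z=\frac{(h-y_{f,g})^2-(h^\circ-y_{f,g})^2}{144H^2}=\frac{(h-h^\circ)(h+h^\circ-2y_{f,g})}{144H^2}.
\]
By \eqref{eq:range}, $|Z|\le|h-h^\circ|/(24H)\le1$. As $T_gf$ is the conditional mean of $y_{f,g}$,
\[
\E Z=\frac{A-B}{144H^2},\qquad \E Z^2\le\frac{2(A+B)}{576H^2},\qquad\text{so}\qquad \E Z-\E Z^2\ge\frac{A-3B}{288H^2}.
\]
If $A>3B+576\xi^2$, then \eqref{eq:chernoff} gives $\Pr(\widehat\E Z\le0)\le e^{-2\ell}\le\delta/(|\cF|^2|\cG|)$. Hence, with probability at least $1-\delta$, every triple $(f,g,h)$ with $\widehat\E Z\le0$ satisfies $A\le3B+576\xi^2$. The regression step makes $(Q_k,g_k,Q_{k+1})$ such a triple. Taking square roots gives \eqref{eq:regerr}.
\end{proof}

The second lemma is deterministic.

\begin{lemma}[Error propagation]\label{lem:prop}
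Under Assumptions~\ref{a:cover} and~\ref{a:fail}, if $\|Q_{k+1}-TQ_k\|_{1,\mu}\le\beta$ for all $k<K$, then $J^{\pi^*}-J^{\pi_K}\le H^2(\gamma^K+\sqrt C\beta)$.
\end{lemma}

\begin{proof}
Define
\[
\sigma(u)=\sup_{\nu\text{ admissible}}\E_\nu u_+,\qquad\pmn u=\sigma(u)+\sigma(-u).
\]
The functional $\sigma$ is finite, monotone, subadditive and positively homogeneous. Since $u_++(-u)_+=|u|$, Assumption~\ref{a:cover} gives
\begin{equation}\label{eq:dominate}
\pmn u\le\sqrt C\,\|u\|_{1,\mu}.
\end{equation}
An admissible law stays admissible if we change the last decision rule, so $\sigma(Mu)\le\sigma(u)$. It also stays admissible if we run one more step, so $\sigma(P^o(v_+))\le\sigma(v)$ for every function $v$ of the state. Now $\min\{\eta,x\}-\min\{\eta,x'\}\le(x-x')_+$ and $Mf-Mf'\le M(f-f')$. By \eqref{eq:T}, it follows that $Tf-Tf'\le\gamma P^o\big((M(f-f'))_+\big)$. Therefore
\begin{equation}\label{eq:contract}
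\sigma(Tf-Tf')\le\gamma\,\sigma(f-f')\qquad\text{for all }f,f'.
\end{equation}

As $Q^*=TQ^*$, \eqref{eq:dominate} and \eqref{eq:contract} give $\pmn{Q^*-Q_{k+1}}\le\gamma\pmn{Q^*-Q_k}+\sqrt C\beta$. Also $\pmn{Q^*-Q_0}\le H$, because $Q_0=0\le Q^*\le H$. Hence
\[
\pmn{Q^*-Q_K}\le H(\gamma^K+\sqrt C\beta).
\]

Finally, let $\pi=\pi_K$. At $a=\pi(s)$ we have $(MQ_K)(s)=Q_K(s,a)$ and $V^\pi(s)=(TV^\pi)(s,a)$. Since $Q^*=TV^*$,
\begin{align*}
V^*(s)-V^\pi(s)&=(MQ^*-MQ_K)(s)+(Q_K-Q^*)(s,a)+(TV^*-TV^\pi)(s,a)\\
&\le\big[M(Q^*-Q_K)+M(Q_K-Q^*)+M(TV^*-TV^\pi)\big](s).
\end{align*}
Applying $\sigma$ and \eqref{eq:contract} yields $\sigma(V^*-V^\pi)\le\pmn{Q^*-Q_K}+\gamma\,\sigma(V^*-V^\pi)$. The admissible laws at time $0$ have state marginal $d_0$, so
\[
J^{\pi^*}-J^\pi\le\sigma(V^*-V^\pi)\le H\pmn{Q^*-Q_K}\le H^2(\gamma^K+\sqrt C\beta).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
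Add \eqref{eq:dualerr} and \eqref{eq:regerr}, using $\|\cdot\|_{1,\mu}\le\|\cdot\|_{2,\mu}$ and Assumption~\ref{a:complete}. With probability at least $1-2\delta$, Lemma~\ref{lem:prop} then applies with $\beta=\sqrt{3\ec}+\gamma\ed+29\xi$.
\end{proof}

\section{The Printed Forms of Assumptions~\ref{a:cover} and~\ref{a:complete}}\label{app:printed}

\subsection{Counterexamples}

\begin{proposition}\label{prop:counter}
The guarantee \eqref{eq:original} is false if either Assumption~\ref{a:cover} or Assumption~\ref{a:complete} is replaced by its printed form. It is also false if both are.
\end{proposition}

\begin{proof}
Both examples below satisfy both printed forms, and each violates only one of Assumptions~\ref{a:cover}--\ref{a:dual}. They have $\gamma=\rho=1/2$, $\cA=\{1,2\}$, $\sqrt C=6$ and $\ec=0$. Take $\delta=1/4$. As $K,N\to\infty$, the right side of \eqref{eq:original} tends to $24\gamma\ed$.

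The classes are finite. So, with probability tending to $1$ as $N\to\infty$, every empirical optimizer in RFQI is also an optimizer with $\E$ in place of $\widehat\E$. It thus suffices to show that every run with $\E$ in place of $\widehat\E$ has a fixed loss exceeding $24\gamma\ed$ along an unbounded sequence of $K$.

\textit{Printed completeness.} The states are $x,z,s_f$, the initial state is $x$, and every transition leads to $s_f$. Let $\theta=1/100$, $r(x,1)=1$, $r(x,2)=1-\theta$ and $r(z,\cdot)=1$. Give the three states $\mu$-masses $\frac12$, $\theta^2$ and $\frac12-\theta^2$, split evenly between the actions. Every reachable pair has mass above $1/6$, so Assumption~\ref{a:cover} holds in both forms.

Let $\cG=\{g\}$ with $g=4\cdot\mathbf 1_z$. Let $\cF=\{0,r,b\}$, where $b(x,1)=1-\theta$, $b(x,2)=1$, and $b=0$ elsewhere. For all $f\in\cF$ we have $Tf=r\in\cF$ and $T_gf=r-\mathbf 1_z$. So printed completeness holds with $\ec=0$, and $\gamma\ed=\theta^2$. The squared distances from $T_gf$ to $0$, $r$ and $b$ are, respectively, more than $1/4$, exactly $\theta^2$, and exactly $\theta^2/2$. Hence $Q_K=b$ for all $K\ge1$, and the loss is $\theta>24\theta^2$.

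\textit{Printed concentratability.} We use a chain, as \citet{xiejiang} do to separate the two notions of coverage. Let $n=25$ and $\theta=4^{-n}/5$. The states are $x_0,\dots,x_n,s_f$, and the initial state is $x_n$. For $1\le i\le n$, the pair $c_i=(x_i,1)$ has reward $3/4$ and leads to $x_{i-1}$ or to $x_0$, each with probability $1/2$. All other pairs lead to $s_f$. Their rewards are $r(x_0,\cdot)=1$, $r(x_n,2)=1-4\theta$, and $0$ otherwise.

Put $\mu(x_i,a)=4^{i-n}/8$ for $i\ge1$. Split the remaining mass, which exceeds $2/3$, evenly among the four pairs at $x_0$ and $s_f$. Since $d_\pi(x_i,a)\le4^{i-n}/2$ for $i\ge1$, printed concentratability holds.

Let $D_j=4^{n-j}\sqrt j\,\theta$. The class $\cG$ consists of $0$ and $g^{(1)},\dots,g^{(n)}$. Here $g^{(j)}$ equals $1-4D_j\in[0,1]$ at $c_j$, equals $1$ at the other $c_i$, and vanishes elsewhere. Let $\cF$ be the closure of $\{0\}$ under $T$ and all $T_g$ with $g\in\cG$. We have $T0=r$ and $T_g0=r-g/4$. By induction, every nonzero $f\in\cF$ takes values in $[\frac12,1]$ at the $c_i$, agrees with $r$ elsewhere, and satisfies
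\[
(Tf)(c_i)=\tfrac34+\tfrac14(Mf)(x_{i-1}),\qquad (T_gf)(c_i)=\tfrac34+\tfrac14\min\{g(c_i),(Mf)(x_{i-1})\}.
\]
By induction on $i$, only finitely many values occur at $c_i$. So $\cF$ is finite, and both forms of completeness hold with $\ec=0$. The same recursion gives $V^*(x_i)=1$ for all $i$.

Call $\E_\mu[Tf-T_gf]$ the \emph{cost} of $g$. At $f=Q_k$, the run picks a cheapest $g$ and sets $Q_{k+1}=T_gf$. If the cost is zero, then $Q_{k+1}=Tf$, because $\mu$ has full support. For $f=0$, the choice $g=0$ costs zero. For $f\ne0$ it costs at least $1/64$, while $g^{(j)}$ costs
\[
\mu(c_j)\,(D_j-e_{j-1}/4)_+,\qquad\text{where } e_i=1-(Mf)(x_i)\ \text{ and }\ \mu(c_j)D_j=\theta\sqrt j/8.
\]
As $e_0=0$, the cost of $g^{(1)}$ is $\theta/8$. So Assumption~\ref{a:dual} holds with $\gamma\ed=\theta/8$.

For $1\le k<n$, the function $T^k0$ has $e_{n-1}=4^{-k}\ge4D_n$, so $g^{(n)}$ costs zero. Hence $Q_n=T^n0$, which has $e_i=0$ for all $i<n$. The cheapest choice is now $g^{(1)}$, and it produces $e_1=D_1$. Suppose that $e_j=D_j$ is the only nonzero one among $e_0,\dots,e_{n-1}$. Then $g^{(j+1)}$ costs $\theta(\sqrt{j+1}-\sqrt j)/8<\theta/8$, and every other choice costs at least $\theta/8$. The next iterate therefore equals $1-D_{j+1}$ at $c_{j+1}$ and $1$ at the other $c_i$.

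Thus $Q_{2n}(c_n)=1-D_n=1-5\theta$, and again $e_i=0$ for all $i<n$, so the cycle repeats. For $K=2n,3n,\dots$, the policy $\pi_K$ takes action $2$ at $x_n$. Its loss is $4\theta>3\theta=24\gamma\ed$.
\end{proof}

\subsection{A Guarantee under the Printed Forms}

Our two lemmas still give a bound, with slower rates. The modulus $\sqrt\gamma$ below is familiar from occupancy-weighted norms; see, e.g., \citet{vdlk}.

\begin{proposition}
Assume the printed forms of Assumptions~\ref{a:cover} and~\ref{a:complete}, together with Assumptions~\ref{a:fail} and~\ref{a:dual}. Put $\alpha=\gamma\ed+5\xi$. With probability at least $1-2\delta$,
\[
J^{\pi^*}-J^{\pi_K}\le2H^2\gamma^{K/2}+8H^{5/2}C^{1/4}\beta_2,\qquad\text{where }\beta_2=\sqrt{3\ec}+5\sqrt{H\alpha}+24\xi.
\]
\end{proposition}

\begin{proof}
Work on the event of Lemma~\ref{lem:step}. Since $0\le TQ_k-T_{g_k}Q_k\le3H$, \eqref{eq:dualerr} gives $\|TQ_k-T_{g_k}Q_k\|_{2,\mu}\le\sqrt{3H\alpha}$. So the minimum in \eqref{eq:regerr} is at most $\sqrt{\ec}+\sqrt{3H\alpha}$. As $3+\sqrt3<5$, we get $\|Q_{k+1}-TQ_k\|_{2,\mu}\le\beta_2$.

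The discounted occupancy of a given pair is the return of an ordinary MDP, so some stationary policy maximizes it. Hence every admissible law $\nu$ at time $t$ satisfies $\gamma^t\nu\le H\sqrt C\mu$. Redefine $\sigma(u)$ as the supremum of $\gamma^{t/2}\E_\nu u_+$ over all such $t$ and $\nu$. By Cauchy--Schwarz, \eqref{eq:dominate} becomes $\pmn u\le2H^{1/2}C^{1/4}\|u\|_{2,\mu}$. Running one more step now costs a factor $\gamma^{-1/2}$, so \eqref{eq:contract} holds with $\sqrt\gamma$ in place of $\gamma$. Since $(1-\sqrt\gamma)^{-1}\le2H$, the rest of the proof of Lemma~\ref{lem:prop} gives
\[
J^{\pi^*}-J^{\pi_K}\le2H\pmn{Q^*-Q_K}\le2H\big(H\gamma^{K/2}+4H^{3/2}C^{1/4}\beta_2\big).\qedhere
\]
\end{proof}

\end{document}
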